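\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Dual Adaptation for Time-varying Systems without Projection: Sharp Growth Thresholds under Initial Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when the projection operators can be deleted from dual adaptation, a composite adaptive controller for matched time-varying parameters. The parameters and their rates are bounded, the controller knows no bound, and initial excitation is assumed. If the span of the regressor contains a damping term of order $m$ and the regressor grows with order $k<m+1$, then every closed-loop solution is bounded. For $k=m+1$ the same holds under sufficiently small or slow parameter variation. In particular, a complete polynomial basis of any odd degree needs no projection. For a scalar regressor, with no damping assumed, the threshold is set by the poles $p_f$ and $p_{ff}$ of the two filter layers: growth is unrestricted if $p_{ff}<2p_f$, and the critical order is $p_{ff}/(p_{ff}-2p_f)$ if $p_{ff}>2p_f$. Both thresholds are sharp over the class of plants considered. Above them, for any scalar adaptation gains, there is a multi-input plant on which an arbitrarily small periodic variation makes the tracking error diverge, for a large initial state and a suitable vanishing reference.
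\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{omposite} adaptive controllers learn from a prediction error as well as from the tracking error \cite{slotine}. When past data are retained, in a history stack \cite{chowdhary} or in filters of the type introduced in \cite{kreisselmeier}, constant parameters can be identified from excitation on one finite window. This is the initial excitation (IE) approach of \cite{roy1,roy2}.

Time-varying parameters make such learning harder to analyze. The variation enters the regression multiplied by the regressor, so it acts as a disturbance that grows with the state. Robustness estimates stated in terms of the size of the disturbance, including the recent ones in \cite{ogri,johnson}, do not by themselves close this loop. The available global results rely on an additional device. Projection onto a known set is used in \cite{gaudio,patil}. Damping is added to the control law in the congelation of variables method \cite{chen}, and with a dynamic gain and no known bounds in \cite{dads}. Normalization of the regression is the classical alternative \cite{ioannou}.

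Goel and Basu Roy \cite{goel} introduced dual adaptation, in which a $\sigma$-modified primary estimate is pulled towards a secondary estimate produced by an unnormalized two-layer IE scheme. They prove a result that is global in the tracking error, and contrast it with the semi-global result of \cite{pan}. They attribute the difference to projection, which bounds the secondary estimate in advance but requires known bounds on the parameters. It is natural to ask whether the projection is needed by the closed loop, or only by the proof.

This paper answers the question for the same law with the projections deleted and nothing added. A direct small-gain argument would cover regressors of at most linear growth. The actual answer depends on which functions the regressor spans. For example, on one fourth-order plant a regressor made of two cubic monomials admits divergent solutions, whereas the complete cubic basis admits none under IE. For bounded parameters with bounded rate, and under IE, the contributions are as follows.
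\begin{itemize}
\item Global boundedness when the growth order $k$ and damping order $m$ of the regressor satisfy $k<m+1$, or when $k=m+1$ and the variation is small or slow (Theorem~\ref{th:main}).
\item For scalar regressors, a second threshold determined by the ratio of the two filter poles (Theorem~\ref{th:scalar}).
\item Divergent closed-loop solutions above each threshold, for all scalar gains and arbitrarily small periodic variation, with a suitably chosen multi-input plant, initial state and reference (Theorem~\ref{th:sharp}).
\end{itemize}

Critical growth exponents are known in discrete-time adaptive control, notably from the work of Guo \cite{guo}; see \cite{liu} for a recent study. To our knowledge, none has been identified for continuous-time composite learning with time-varying parameters. Three classical ideas are used below: the small-gain principle \cite{jiang}, the swapping identity \cite{ioannou}, and the observation from high-gain adaptive stabilization \cite{byrnes} that a bound on an adaptive gain is an integral bound on the output of a minimum-phase system.

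\section{Preliminaries}
The symbol $\norm{\cdot}$ is the Euclidean or Frobenius norm, and $\langle X,Y\rangle=\mathrm{Tr}(X^\top Y)$. For a positive semidefinite matrix $M$, we write $\norm{X}_M^2=\langle X,MX\rangle$. Time starts at zero, and $\mathcal I_t=[\max(t-1,0),t]$. The indicator of $t\ge T$ is $\mathbf 1_{t\ge T}$.

\section{System Description}
The plant and the reference model are those of \cite{goel}:
\begin{align}
\dot x&=Ax+B\big(u+W^\top(t)\phi(x)\big),\label{eq:plant}\\
\dot x_m&=A_mx_m+B_mr .\label{eq:model}
\end{align}
Here $x\in\mathbb R^n$, $u\in\mathbb R^{n_u}$, and $W(t)\in\mathbb R^{n_w\times n_u}$ is unknown. The known regressor $\phi:\mathbb R^n\to\mathbb R^{n_w}$ is locally Lipschitz, $B$ has full column rank, and $r$ is bounded and piecewise continuous. The matrix $A_m$ is Hurwitz, and $P\succ0$ solves $A_m^\top P+PA_m=-Q_m$ for a chosen $Q_m\succ0$. We write
\begin{equation}
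\xi=B^\top Px .
\end{equation}

\section{Control Objective and Assumptions}
The objective is to keep the tracking error $e=x-x_m$ and all controller states bounded, from every initial state, without using any bound on $W$.

\begin{assumption}\label{as:match}
There are known $K_x,K_r$ with $A_m=A+BK_x^\top$ and $B_m=BK_r^\top$.
\end{assumption}

\begin{assumption}\label{as:W}
$W$ is bounded and continuously differentiable, and $\nu=\sup_t\norm{\dot W(t)}<\infty$.
\end{assumption}

The variation of the parameter is measured by
\begin{equation}
\omega=\sup_{s,t}\frac{\norm{W(t)-W(s)}}{1+|t-s|}.
\end{equation}
For any congelation $W(t)=W^*+\delta_W(t)$, we have $\omega\le\min(\nu,2\sup_t\norm{\delta_W(t)})$. Thus $\omega$ is small if the variation is either small or slow.

\begin{definition}
The regressor has \emph{growth order} $k\ge0$ if $\norm{\phi(x)}/(1+\norm x)^k$ is bounded. It has \emph{damping order} $m>0$ if there are $\Lambda\in\mathbb R^{n_w\times n_u}$ and $c_v>0$ such that $v(x)=\Lambda^\top\phi(x)$ satisfies, for all $x$,
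\begin{equation}\label{eq:damp}
\xi^\top v\ge\norm\xi^{m+1}-c_v,\qquad \norm v\le c_v(1+\norm\xi)^m .
\end{equation}
By convention, every regressor has damping order $0$.
\end{definition}

Condition \eqref{eq:damp} concerns only the span of the components of $\phi$. It places no sign condition on $W$, and the controller does not use $\Lambda$.

\section{Adaptive Controller Design}
This section recalls the controller of \cite{goel}, with both projections deleted.

\subsection{Control Input}
The input is $u=K_x^\top x+K_r^\top r-\hat W^\top\phi(x)$. With $\tilde W=\hat W-W$, it gives
\begin{equation}\label{eq:e}
\dot e=A_me-B\tilde W^\top\phi .
\end{equation}

\subsection{Primary Parameter Estimator $\hat W(t)$}
For $\Gamma_W\succ0$ and $\sigma>0$,
\begin{equation}\label{eq:primary}
\dot{\hat W}=\Gamma_W\big(\phi e^\top PB-\sigma(\hat W-\hat W^*)\big).
\end{equation}

\subsection{Secondary Parameter Estimator $\hat W^*(t)$}
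\subsubsection{First-layer Filtering}
All filters start from zero. For $p_f>0$,
\begin{equation}\label{eq:first}
\dot\phi_f=-p_f\phi_f+\phi,\qquad \dot y_f=-p_fy_f+W^\top\phi .
\end{equation}
By \eqref{eq:e}, $W^\top\phi=(B^\top B)^{-1}B^\top(\dot e-A_me)+\hat W^\top\phi$. An integration by parts therefore expresses $y_f$ through measured signals.

\subsubsection{Second-layer Filtering}
For $p_{ff}>0$,
\begin{equation}\label{eq:second}
\begin{aligned}
\dot\Phi_{ff}&=-p_{ff}\Phi_{ff}+\phi_f\phi_f^\top,\\
\dot U_{ff}&=-p_{ff}U_{ff}+\phi_fy_f^\top .
\end{aligned}
\end{equation}

\subsubsection{Initial Excitation}
At a fixed time $T>0$, the second-layer outputs are stored. Put $S=\gamma_3\Phi_{ff}(T)$, and let $W_T$ solve the normal equations $\Phi_{ff}(T)W_T=U_{ff}(T)$. For $\Gamma_{W^*}\succ0$ and $\gamma_1,\gamma_2,\gamma_3>0$, the update law is
\begin{align}
\dot{\hat W}^*&=\Gamma_{W^*}(b-M\hat W^*),\label{eq:secondary}\\
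M&=\gamma_1\phi_f\phi_f^\top+\gamma_2\Phi_{ff}+\mathbf 1_{t\ge T}S,\nonumber\\
b&=\gamma_1\phi_fy_f^\top+\gamma_2U_{ff}+\mathbf 1_{t\ge T}SW_T.\nonumber
\end{align}

\begin{assumption}\label{as:IE}
For some $\lambda>0$, if the solution exists up to time $T$, then $S\succeq\lambda I$.
\end{assumption}

The IE condition $\int_0^T\phi_f\phi_f^\top dt\succeq\gamma_{IE}I$ of \cite{goel} gives this with $\lambda=\gamma_3e^{-p_{ff}T}\gamma_{IE}$. Existence up to time $T$ will be proved.

\section{Stability Analysis}
On the maximal interval of existence, define the nondecreasing functions
\begin{equation*}
\Theta(t)=1+\sup_{s\le t}\norm{Z(s)},\qquad
\ell(t)=1+\sup_{s\le t}\int_{\mathcal I_s}\norm{\phi},
\end{equation*}
where $Z=\hat W^*-W$. In the first two subsections, $c$ and $C$ are positive constants that depend only on the system matrices, the regressor and the design parameters. A constant $D$ may also depend on $W$, $r$, $\lambda$ and the initial state, but not on time. Constants may change from line to line.

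\subsection{Global Boundedness for Vector Regressors}

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:match}--\ref{as:IE} hold, and let $\phi$ have growth order $k$ and damping order $m\ge0$. There is $c_*>0$, independent of $W$, $r$, $\lambda$ and the initial state, with the following property. If
\begin{itemize}
\item[(a)] $k<m+1$, or
\item[(b)] $k=m+1$ and $\omega\le c_*\sqrt\lambda$,
\end{itemize}
then the solution of \eqref{eq:plant}--\eqref{eq:secondary} exists for all time and is bounded. Moreover, $(e,\tilde W,Z)$ has an ultimate bound that depends on the initial state only through the stored pair $(S,W_T)$.
\end{theorem}

\begin{proof}
\emph{Step 1: the primary loop.} As in \cite{goel}, take $V=e^\top Pe+\langle\tilde W,\Gamma_W^{-1}\tilde W\rangle$. The terms containing $\phi$ cancel, and
\begin{align*}
\dot V&=-e^\top Q_me-2\sigma\langle\tilde W,\tilde W-Z\rangle-2\langle\tilde W,\Gamma_W^{-1}\dot W\rangle\\
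&\le-cV+C\norm Z^2+C\nu^2 .
\end{align*}
Hence
\begin{equation}\label{eq:iss}
\norm{e(t)}+\norm{\tilde W(t)}\le C\big(\Theta(t)+\nu+\sqrt{V(0)}\big).
\end{equation}

\emph{Step 2: an integral bound on the state.} We claim that
\begin{equation}\label{eq:moment}
\int_{\mathcal I_t}\norm x^{m+1}\le C\Theta(t)+D .
\end{equation}
For $m=0$ this follows from \eqref{eq:iss}, since $x_m$ is bounded. For $m>0$, consider a linear functional of the primary estimate. By \eqref{eq:primary},
\begin{equation}\label{eq:linear}
\frac{d}{dt}\langle\Lambda,\Gamma_W^{-1}\hat W\rangle
=v^\top(\xi-B^\top Px_m)-\sigma\langle\Lambda,\tilde W-Z\rangle .
\end{equation}
By \eqref{eq:damp} and Young's inequality, the first term on the right is at least $\frac12\norm\xi^{m+1}-D$. Integrating over $\mathcal I_t$ and using \eqref{eq:iss} gives
\begin{equation}\label{eq:ximoment}
\int_{\mathcal I_t}\norm\xi^{m+1}\le C\Theta(t)+D .
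\end{equation}

The rest of the state is $\eta=x-B(B^\top PB)^{-1}\xi$. We have $\eta^\top PB=0$, and $\dot x-A_mx$ lies in the range of $B$ by Assumption~\ref{as:match}. Therefore
\begin{equation*}
\frac{d}{dt}\eta^\top P\eta=2\eta^\top PA_mx\le-\eta^\top Q_m\eta+C\norm\eta\norm\xi ,
\end{equation*}
so that $\norm{\eta(t)}\le D+C\int_0^te^{-c(t-s)}\norm{\xi(s)}ds$. Split this integral into unit intervals and apply H\"older's inequality and \eqref{eq:ximoment} on each. The result is $\norm{\eta(t)}^{m+1}\le C\Theta(t)+D$, which proves \eqref{eq:moment}.

Since $k\le m+1$, another application of H\"older's inequality gives
\begin{equation}\label{eq:ell}
\ell(t)\le C\Theta(t)^{k/(m+1)}+D .
\end{equation}

\emph{Step 3: the secondary loop.} For $s\le t$, let $\rho(s,t)=y_f(s)-W^\top(t)\phi_f(s)$. By \eqref{eq:first},
\begin{align*}
\norm{\rho(s,t)}&\le\omega\int_0^se^{-p_f(s-\tau)}(1+t-\tau)\norm{\phi(x(\tau))}d\tau\\
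&\le C\omega(1+t-s)\ell(t).
\end{align*}
Take $V^*=\langle Z,\Gamma_{W^*}^{-1}Z\rangle$. Write $\Phi_{ff}$ and $U_{ff}$ as integrals in \eqref{eq:secondary}, and apply $2\zeta^\top(\rho-\zeta)\le\frac12\norm\rho^2$ with $\zeta=Z^\top(t)\phi_f(s)$. This yields
\begin{align}
\dot V^*\le{}&\frac{\gamma_1}2\norm{\rho(t,t)}^2+\frac{\gamma_2}2\int_0^te^{-p_{ff}(t-s)}\norm{\rho(s,t)}^2ds\nonumber\\
&+2\cdot\mathbf 1_{t\ge T}\langle Z,S(W_T-W-Z)\rangle+C\nu\norm Z\nonumber\\
\le{}&C\omega^2\ell^2+C\nu\norm Z\nonumber\\
&+\mathbf 1_{t\ge T}\big(\norm{W_T-W}_S^2-\lambda\norm Z^2\big).\label{eq:Vstar}
\end{align}

For $t<T$, \eqref{eq:ell} and \eqref{eq:Vstar} imply $\Theta(t)^2\le D+D\int_0^t\Theta^2$, so Gronwall's inequality bounds $\Theta$. A bound on $\Theta$ bounds all closed-loop states, by \eqref{eq:iss} and stability of the filters. The solution therefore reaches time $T$.

For $t\ge T$, comparison in \eqref{eq:Vstar} gives
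\begin{equation}\label{eq:gain}
\Theta(t)\le C\omega\lambda^{-1/2}\ell(t)+D .
\end{equation}
Here $D$ depends on the solution only through $\Theta(T)$, $S$ and $W_T$. Note that \eqref{eq:gain} uses no growth condition once the solution has reached $T$.

\emph{Step 4: closing the loop.} From \eqref{eq:ell} and \eqref{eq:gain},
\begin{equation}\label{eq:loop}
\Theta\le C\omega\lambda^{-1/2}\Theta^{k/(m+1)}+D .
\end{equation}
This bounds $\Theta$ in case (a), and in case (b) with $c_*=1/(2C)$. Hence the solution is global and bounded.

Finally, repeat the estimates with upper limits as $t\to\infty$ in place of the suprema in $\Theta$ and $\ell$. The initial values enter through exponentially decaying terms and drop out. Thus \eqref{eq:loop} holds for $1+\limsup\norm Z$, with a constant $D$ that depends on the initial state only through $(S,W_T)$. Step 1 then gives the ultimate bound on $e$ and $\tilde W$.
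\end{proof}

\begin{corollary}\label{co:poly}
Let Assumptions \ref{as:match}--\ref{as:IE} hold, and let the components of $\phi$ form a basis of the polynomials in $x$ of degree at most $k\ge1$. If $k$ is odd, every solution is bounded. If $k$ is even, every solution is bounded provided $\omega\le c_*\sqrt\lambda$.
\end{corollary}

\begin{proof}
Let $m$ be the largest odd integer not exceeding $k$. The components of $v=\norm\xi^{m-1}\xi$ are polynomials of degree $m$, so \eqref{eq:damp} holds. Apply Theorem~\ref{th:main}(a) if $m=k$, and Theorem~\ref{th:main}(b) if $m=k-1$.
\end{proof}

\begin{remark}
The quadratic function $V$ only shows that $x$ is of order $\Theta$. Identity \eqref{eq:linear} shows that it is of order $\Theta^{1/(m+1)}$ on average, because a larger state would push $\hat W$ beyond the bound \eqref{eq:iss}. In this sense the primary estimator already contains an adaptive damping gain. For instance, a regressor that includes $x$ itself has $m=1$, and Theorem~\ref{th:main}(a) allows any further components of growth order below two.
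\end{remark}

\begin{remark}
The performance recovery property of \cite{goel} is retained. If $W$ is constant, then $\omega=\nu=0$ and $W_T=W$. So $Z$ decays exponentially by \eqref{eq:Vstar}, and $e$ and $\tilde W$ follow by Step 1.
\end{remark}

\subsection{Global Boundedness for Scalar Regressors}
When $n_w=1$, the linear dependence on $\ell$ in \eqref{eq:gain} can be improved. No damping is assumed here, and $n$ and $n_u$ remain arbitrary. For $p_{ff}>2p_f$, define
\begin{equation}\label{eq:kstar}
k^*=\frac{p_{ff}}{p_{ff}-2p_f}.
\end{equation}

\begin{theorem}\label{th:scalar}
Let $n_w=1$ and let Assumptions \ref{as:match}--\ref{as:IE} hold. The solution exists for all time and is bounded in each of the following cases:
\begin{itemize}
\item[(a)] $p_{ff}<2p_f$, with no growth condition on $\phi$;
\item[(b)] $p_{ff}=2p_f$ and $\phi$ has some finite growth order;
\item[(c)] $p_{ff}>2p_f$ and $\phi$ has growth order $k<k^*$;
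\item[(d)] $p_{ff}>2p_f$, $k=k^*$, and $\nu(1+\lambda^{-1})$ is below a positive constant independent of $W$, $r$ and the initial state.
\end{itemize}
Case (a) does not need Assumption~\ref{as:IE}.
\end{theorem}

\begin{proof}
The signal $\chi=W^\top\phi_f-y_f$ obeys the swapping identity
\begin{equation}\label{eq:swap}
\dot\chi=-p_f\chi+\dot W^\top\phi_f,\qquad\chi(0)=0 .
\end{equation}
Let $X(t)=\int_0^te^{-p_{ff}(t-s)}\norm{\chi(s)}^2ds$. Since $M$ is a scalar, substituting $y_f=W^\top\phi_f-\chi$ in $b$ and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:b}
\norm b\le DM+\sqrt M\,\big(\gamma_1\norm\chi^2+\gamma_2X\big)^{1/2}.
\end{equation}
With the kernel $R(t,s)=\Gamma_{W^*}\exp(-\Gamma_{W^*}\int_s^tM)$, we have
\begin{gather}
\norm{\hat W^*(t)}\le\norm{\hat W^*(0)}+\int_0^tR(t,s)\norm{b(s)}ds,\label{eq:voc}\\
\int_0^tR(t,s)M(s)ds\le1,\quad\int_0^tR(t,s)ds\le\Gamma_{W^*}T+\frac1\lambda.\nonumber
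\end{gather}
Only the last inequality uses Assumption~\ref{as:IE}.

In case (a), put $\alpha=p_f-p_{ff}/2>0$. By \eqref{eq:swap},
\begin{equation*}
\frac d{dt}\big(\norm\chi^2+\alpha X\big)\le-p_{ff}\big(\norm\chi^2+\alpha X\big)+\frac{\nu^2}{\alpha}\phi_f^2 .
\end{equation*}
Thus $\norm\chi^2+\alpha X\le\nu^2\Phi_{ff}/\alpha$, and $\norm b\le DM$. Now \eqref{eq:voc} bounds $\hat W^*$, and \eqref{eq:iss} bounds the remaining states.

In the other cases, take $0<p\le p_f$ with $2p<p_{ff}$, and put
\begin{equation*}
\kappa=1-\frac{2p}{p_{ff}},\qquad N(t)=\int_0^te^{-p(t-s)}|\phi_f(s)|ds .
\end{equation*}
For $s\le t$, \eqref{eq:swap} gives $\norm{\chi(s)}\le\nu e^{p(t-s)}N(t)$. Hence $\norm{\chi(t)}^2+X(t)\le C\nu^2N(t)^2$.

Split the integral $N(t)$ at $t-H$, where $H=(2/p_{ff})\log\ell(t)$. On the older part, which may be empty, use $|\phi_f|\le C\ell(t)$. On the recent part, use the Cauchy--Schwarz inequality. Then
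\begin{align*}
N&\le C\ell e^{-pH}+Ce^{(p_{ff}/2-p)H}\sqrt{\Phi_{ff}}\\
&=C\ell^\kappa\big(1+\sqrt{\Phi_{ff}}\big).
\end{align*}
So $\norm b\le DM+C\nu\ell^\kappa(1+M)$ by \eqref{eq:b}, and \eqref{eq:voc} yields
\begin{equation}\label{eq:gain1}
\Theta(t)\le C\nu(1+\lambda^{-1})\ell(t)^\kappa+D .
\end{equation}
Here $D$ depends on the solution only through $\hat W^*(0)$ and, for $t\ge T$, through $W_T$. By \eqref{eq:iss}, $\ell\le C\Theta^k+D$, whence
\begin{equation*}
\Theta\le C\nu(1+\lambda^{-1})\Theta^{k\kappa}+D .
\end{equation*}
In case (b), choose $p$ so close to $p_f$ that $k\kappa<1$. In cases (c) and (d), choose $p=p_f$, so that $\kappa=1/k^*$. In every case $\Theta$ is bounded, and so is the solution.
\end{proof}

\begin{remark}
After the regressor is switched off, $\phi_f^2$ decays at rate $2p_f$, while the information already in $\Phi_{ff}$ decays at rate $p_{ff}$. If $p_{ff}>2p_f$, the second layer forgets its data before the first layer forgets its error $\chi$. The estimator then fits the ratio $y_f/\phi_f$, which can be large. The next result shows that this effect can destabilize the closed loop.
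\end{remark}

\subsection{Divergence above the Thresholds}

\begin{theorem}\label{th:sharp}
Fix $T,p_f,p_{ff},\sigma,\gamma_1,\gamma_2,\gamma_3>0$, and let $\Gamma_W$ and $\Gamma_{W^*}$ be fixed positive multiples of the identity. Suppose that either
\begin{itemize}
\item[(I)] $m\ge0$ and $k>m+1$, or
\item[(II)] $m=0$, $p_{ff}>2p_f$ and $k>k^*$.
\end{itemize}
Then there are a multi-input plant and a reference model satisfying Assumption~\ref{as:match}, a matrix $Q_m$, and a $C^1$ regressor of growth order $k$ and damping order $m$, with the property below. In case (I), $n_w=2$ if $m=0$ and $n_w=5$ if $m>0$. In case (II), $n_w=1$.

Let $w_0$ be any nonconstant periodic $C^1$ function. Let the $(1,1)$ entry of $W$ be $w=\delta w_0$, with all other entries zero. Here $\delta>0$ is arbitrary if $m=0$, and is any sufficiently small number if $m>0$. Then there are an initial state and a bounded piecewise continuous reference with $r(t)\to0$ such that Assumption~\ref{as:IE} holds and
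\begin{equation*}
\norm{e(t)}\to\infty\quad\text{as }t\to\infty .
\end{equation*}
\end{theorem}

\begin{proof}
Put $(d,\kappa)=(2,1)$ in case (I) and $(d,\kappa)=(1,1/k^*)$ in case (II). In both cases
\begin{equation}\label{eq:super}
k\kappa>m+1 .
\end{equation}
After rescaling $\gamma_1,\gamma_2,\gamma_3$, we may take $\Gamma_{W^*}=I$ and $\Gamma_W=\gamma_0I$.

The solution is built in cycles. In each cycle, a regressor pulse of height $L$ produces a parameter error of order $L^\kappa$. This error is converted into a state of order $L^{\kappa/(m+1)}$, which by \eqref{eq:super} supports a higher pulse. In this proof, $c$ and $C$ do not depend on $L$ or on the large initial coordinate chosen in Step 8. In bounds written as $C\delta$, the constant is also independent of $\delta$. We always take $L$ large, with $L\ge1/\delta$.

\emph{Step 1: the plant.} Let $x=(x_0,x_1,z)\in\mathbb R^{2+d}$ and
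\begin{equation*}
A=A_m=\begin{bmatrix}-a&a&0\\0&-1&0\\0&0&-I_d\end{bmatrix},\quad
B=B_m=\begin{bmatrix}0\\I_{1+d}\end{bmatrix},
\end{equation*}
where $a>0$ is chosen in Step 3. Take $P=\mathrm{diag}(1/a,I_{1+d})$. Then $Q_m$ is block diagonal with blocks $\left[\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right]$ and $2I_d$, and $\xi=(x_1,z)$.

Let $\mathrm{sat}$ be a bounded smooth function equal to the identity on $[-1,1]$, and set
\begin{equation}\label{eq:reg}
\phi_j(x)=\mathrm{sat}(z_j)\,|x_0|^k,\qquad1\le j\le d .
\end{equation}
If $m>0$, append the components
\begin{gather*}
\phi_3=h(x_1),\qquad\phi_4=h(z_1)+\psi_1(x_1),\\
\phi_5=h(z_2)+\psi_2(x_1).
\end{gather*}
Here $h$ is smooth and odd, vanishes on $[-1,1]$, and equals $s^m$ for $s\ge2$. The $\psi_j$ are nonzero smooth bumps with disjoint supports in $(-2,-1)$; they serve only to provide IE. A large multiple of $(\phi_3,\phi_4,\phi_5)$ satisfies \eqref{eq:damp}, and $\phi$ has growth order $k$.

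Start with $e=0$ and $\hat W=\hat W^*=0$. The $z$-components of $e$, and all columns of the estimates except the first, solve homogeneous linear equations and remain zero. Denote the first columns of $\hat W,\tilde W,\hat W^*,W_T$ by $\hat w,\tilde w,\theta,\theta_T$. Let $y$ be the first entry of $y_f$, and let $b$ now denote its own first column. The remaining equations are the filters and
\begin{equation}\label{eq:red}
\begin{aligned}
\dot x_0&=a(x_1-x_0),&\dot e_1&=-e_1-\tilde w^\top\phi,\\
\dot\theta&=b-M\theta,&\dot{\hat w}&=\gamma_0\big(\phi e_1-\sigma(\hat w-\theta)\big).
\end{aligned}
\end{equation}

Any continuous, piecewise $C^1$ signal $\xi_m=(x_{m,1},z)$ is produced by $r=\dot\xi_m+\xi_m$. We may therefore prescribe $\phi_1,\dots,\phi_d$ and define
\begin{equation}\label{eq:z}
z_j=\phi_j/x_0^k .
\end{equation}
Step 8 verifies that $x_0>0$ and $|z_j|\le1$, which makes this consistent with \eqref{eq:reg} and gives $h(z_j)=0$.

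Define
\begin{equation*}
Y=\int_0^te^{-p_{ff}(t-s)}y(s)^2ds,\quad J=\gamma_1y^2+\gamma_2Y+\norm{\theta_T}_S^2 .
\end{equation*}
For $t\ge T$ and every vector $\zeta$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
|\zeta^\top b|\le\sqrt J\,\norm\zeta_M,\quad\text{hence}\quad\frac d{dt}\norm\theta^2\le\frac J2 .
\end{equation}

\emph{Step 2: the initial window.} On $[0,T]$, prescribe a smooth $x_1$ that rises from $-2$ to $0$ on $[0,T/2]$ and then stays at $0$. Prescribe $\phi_1,\dots,\phi_d$ as nonzero smooth bumps with disjoint supports in $(T/2,T)$. Solve \eqref{eq:red} and put $x_{m,1}=x_1-e_1$.

The components of $\phi$ are fixed, linearly independent functions of time on $[0,T]$, and so are those of $\phi_f$. Thus $S\succ0$, and $S$ does not depend on $a$, $w$ or $x_0(0)$. By linearity, $\theta_T$ and the values of $e_1,\hat w,\theta$ are bounded by $C\delta$.

On $[T,T+1]$, keep $z=0$ and bring $x_{m,1}$ linearly to zero. There $|x_1|\le C\delta$, so $\phi=0$ (for small $\delta$ if $m>0$). From then on, keep $x_{m,1}=0$, so that $e_1=x_1$.

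Put $K=L^\kappa$. By \eqref{eq:iss}, together with \eqref{eq:gain} in case (I) and \eqref{eq:gain1} in case (II),
\begin{equation}\label{eq:apriori}
\sup_{s\le t}\norm{\phi}\le L\quad\Longrightarrow\quad\norm{\theta(t)}+\norm{\hat w(t)}\le CK .
\end{equation}

\emph{Step 3: rest.} Call the state \emph{$L$-relaxed} if each of
\begin{equation*}
|x_1|,\ \norm{\theta-\theta_T},\ \norm{\hat w-\theta_T},\ \norm{\phi_f},\ |y|,\ \norm{\Phi_{ff}}^{1/2},\ Y^{1/2}
\end{equation*}
is at most $1/L$. Suppose that $\norm\phi\le L$ so far, that $|x_1|\le C\delta$, and that $z$ is now held at zero. Then $\phi=0$, and $x_1$ and the filters decay exponentially. The forcing $b-M\theta_T$ of $\theta-\theta_T$ involves only the running filters, and $M\succeq S$. Hence, after a rest of length $s$, all the listed quantities are at most $CL^2e^{-c_0s}$.

The rate $c_0>0$ depends only on the gains, the filter poles and $S$. A rest of length at least $(4/c_0)\log L$ therefore leaves the state $2L$-relaxed. Put $C_0=1+2/p_{ff}+4/c_0$, which does not depend on $a$ or $w$. By \eqref{eq:super}, we can fix $\beta$ and then $a>0$ such that
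\begin{equation}\label{eq:a}
\frac1k+aC_0<\beta<\frac{\kappa}{m+1}-aC_0 .
\end{equation}
This completes the definition of the plant.

\emph{Step 4: the pulse.} Fix a phase of $w_0$ at which $\dot w_0>0$. Within a cycle, use a local time that equals zero at this phase. Let $\tau_1\le1$ be such that $\dot w_0>0$ on $[0,\tau_1]$. The cycle starts at local time $-1$ from an $L$-relaxed state.

On $[-1,0]$, take $\phi=0$ in case (II). In case (I), take $\phi_1=0$ and let $\phi_2$ be a fixed nonzero smooth bump with values in $[0,1]$. The equations have bounded coefficients on this interval. Thus $x_1,\theta,\hat w,y,\sqrt Y$ are bounded by $C\delta$, and $\phi_f,\Phi_{ff}$ by $C$.

On $[0,\tau_1]$, apply a pulse in $\phi_1$ with all other components zero. We first show that, for any such pulse,
\begin{equation}\label{eq:quiet}
\norm\theta\le C\delta\sqrt{M_{11}},\qquad|\theta_1|+|x_1|\le C\delta .
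\end{equation}
Since $\tau_1\le1$ and $S_{11}>0$, we have $1+\int_0^t\phi_{f,1}^2\le CM_{11}(t)$. The signal $\chi=w\phi_{f,1}-y$ obeys $\dot\chi=-p_f\chi+\dot w\phi_{f,1}$, so $\chi(s)^2\le C\delta^2M_{11}(t)$ for $0\le s\le t$. It follows that
\begin{equation*}
J(t)+\int_0^tJ\le C\delta^2M_{11}(t),
\end{equation*}
and \eqref{eq:CS} gives the first bound in \eqref{eq:quiet}.

For $j\ge2$ we have $M_{jj}\le C$, so $|M_{1j}|\le C\sqrt{M_{11}}$. Also $|b_1|\le\sqrt{JM_{11}}$. Therefore $|\dot\theta_1+M_{11}\theta_1|\le C\delta M_{11}$, which yields $|\theta_1|\le C\delta$. Finally, $\phi_1$ cancels in the derivative of $x_1^2+\tilde w_1^2/\gamma_0$, and that derivative is at most $C\delta^2$. This proves \eqref{eq:quiet}.

If $m>0$, take $\delta$ so small that the bounds on $x_1$ in Steps 2 and 4 give $|x_1|\le1$. Then $\phi_3,\phi_4,\phi_5$ do vanish as assumed.

The next two steps choose the pulse so that, at some time $t_1$,
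\begin{equation}\label{eq:charged}
|\tilde w_d(t_1)|\ge2c_1K,\quad\phi(t_1)=0,\quad|x_1(t_1)|\le C\delta,
\end{equation}
with $c_1>0$ independent of $L$.

\emph{Step 5: amplification in case (I).} Take $\phi_1=Lf$, where $f(t)=\sin^2(\pi t/\tau_1)$. As $L\to\infty$, uniformly over relaxed starting states,
\begin{align*}
\phi_{f,1}/L&\to F_1(t)=\int_0^te^{-p_f(t-s)}f(s)ds,\\
y/L&\to G(t)=\int_0^te^{-p_f(t-s)}f(s)w(s)ds,
\end{align*}
with $F_1=G=0$ for $t\le0$. Also $\phi_{f,j}\to0$ for $j\ge3$, and $\phi_{f,2}\to F_2$, where $F_2$ is a positive multiple of $e^{-p_ft}$ for $t\ge0$. Write $[F,F']_t=\int FF'd\mu_t$, where $\mu_t$ has an atom of mass $\gamma_1$ at $t$ and density $\gamma_2e^{-p_{ff}(t-s)}$ on $[-1,t]$.

By \eqref{eq:quiet} and \eqref{eq:red}, $(\theta_2,\dots,\theta_{n_w})/L$ is uniformly bounded and Lipschitz on $[0,\tau_1]$. Along a subsequence it converges uniformly to some $\vartheta=(\vartheta_2,\dots,\vartheta_{n_w})$ with $\vartheta(0)=0$, while $\theta_1$ converges weakly in $L^2$ to some $\bar\theta$. Divide the equation for $\theta_1$ by $L^2$ and pass to the limit in distributions. This gives
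\begin{equation*}
[F_1,F_1]_t\,\bar\theta+[F_1,F_2]_t\,\vartheta_2=[F_1,G]_t\quad\text{a.e.}
\end{equation*}
Divide the other equations by $L$, pass to the limit, and eliminate $\bar\theta$. With $S'$ the matrix $S$ without its first row and column, and $\iota=(1,0,\dots,0)^\top\in\mathbb R^{n_w-1}$, we obtain
\begin{align}
\dot\vartheta&=-\big(S'+q(t)\iota\iota^\top\big)\vartheta+\iota\,\varphi(t),\label{eq:limit}\\
q&=[F_2,F_2]_t-[F_1,F_2]_t^2/[F_1,F_1]_t,\nonumber\\
\varphi&=[F_2,G]_t-[F_1,F_2]_t[F_1,G]_t/[F_1,F_1]_t.\nonumber
\end{align}
By the Cauchy--Schwarz inequality, $\varphi$ is bounded and $0\le q\le[F_2,F_2]_t$. The latter bound does not depend on $\tau_1$.

On $(0,\tau_1]$, the ratio $F_2/F_1$ is strictly decreasing. The ratio $G/F_1$ is a running weighted mean of the increasing function $w$, so it is strictly increasing. Chebyshev's identity now gives
\begin{multline*}
2[F_1,F_1]_t\,\varphi(t)=\iint_{(0,t]^2}\big(F_1(s)F_2(s')-F_1(s')F_2(s)\big)\\
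\times\big(F_1(s)G(s')-F_1(s')G(s)\big)d\mu_t(s)d\mu_t(s')<0 .
\end{multline*}
Choose $\tau_1$ so small that the transition matrix of \eqref{eq:limit} stays within $1/2$ of the identity. Then $\vartheta_2(t)\le\frac12\int_0^t\varphi<0$ on $(0,\tau_1]$.

The solution of \eqref{eq:limit} is unique, so the limit does not depend on the subsequence or the starting states. Since $\phi_2=0$ during the pulse,
\begin{equation*}
\frac{\hat w_2(\tau_1)}L\to\gamma_0\sigma\int_0^{\tau_1}e^{-\gamma_0\sigma(\tau_1-s)}\vartheta_2(s)ds<0 .
\end{equation*}
Thus \eqref{eq:charged} holds with $t_1=\tau_1$.

\emph{Step 6: amplification in case (II).} Let $\mathcal F(f)=\int_0^{\tau_1}e^{-p_f(\tau_1-s)}f(s)ds$. Because $w$ is not constant on $(0,\tau_1)$, there are smooth $f,f_0$ supported in that interval such that $|f|\le1/2$ and
\begin{equation*}
\mathcal F(f)=0,\qquad G_0=\mathcal F(wf)\ne0,\qquad\mathcal F(f_0)=1 .
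\end{equation*}
Apply $\phi=Lf+L^{1-\kappa}f_0$, and keep $\phi=0$ afterwards. At time $\tau_1$,
\begin{equation*}
\phi_f=L^{1-\kappa}(1+o(1)),\qquad y=G_0L(1+o(1)),
\end{equation*}
and $\Phi_{ff},U_{ff}$ are $O(L^2)$.

Consider the times $\tau_1+(2/p_{ff})\log L+s$ with $0\le s\le1$. Since $1-\kappa=2p_f/p_{ff}$, solving the filter equations gives, uniformly in $s$,
\begin{gather*}
\phi_f\to e^{-p_fs},\qquad y/K\to G_0e^{-p_fs},\\
\Phi_{ff}=O(1),\qquad U_{ff}=\frac{\phi_fy}{p_{ff}-2p_f}+O(1).
\end{gather*}
On this interval, therefore, $M=O(1)$ and
\begin{equation}\label{eq:blimit}
\frac bK\to\Big(\gamma_1+\frac{\gamma_2}{p_{ff}-2p_f}\Big)G_0e^{-2p_fs}\ne0 .
\end{equation}
By \eqref{eq:apriori} and \eqref{eq:red}, $\theta/K$ is uniformly bounded and Lipschitz there.

Suppose that $\max_s|\hat w|/K\to0$ along some sequence $L\to\infty$. Then $\dot{\hat w}=\gamma_0\sigma(\theta-\hat w)$ forces $\theta/K\to0$ uniformly. Integrating $\dot\theta=b-M\theta$ over the interval contradicts \eqref{eq:blimit}. Hence $\max_s|\hat w|\ge cK$ for large $L$. As $w$ is bounded and $x_1$ decays while $\phi=0$, \eqref{eq:charged} holds at a time $t_1$ in this interval.

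\emph{Step 7: conversion into a large state.} Put $E=K^{1/(m+1)}$. Let $g\ge0$ be a nonzero smooth bump supported in $(0,\tau_2)$, with $g\le1$ and $|\dot g|\le1$. On $[t_1,t_1+\tau_2]$, we impose
\begin{equation}\label{eq:x1}
x_1(t)=e^{-(t-t_1)}x_1(t_1)+Eg(t-t_1).
\end{equation}
By \eqref{eq:red}, this is achieved by taking $\phi_j=0$ for $j<d$ and
\begin{equation}\label{eq:fb}
\phi_d=-\frac{E(\dot g+g)+\hat w_3h(x_1)}{\tilde w_d}.
\end{equation}
The term with $h$ is absent if $m=0$. If $m>0$, then $x_1\ge-1$, so $\phi_4=\phi_5=0$.

As long as $|\tilde w_d|\ge c_1K$ and $\norm\phi\le L$, \eqref{eq:apriori} and \eqref{eq:fb} give
\begin{equation*}
\norm\phi\le CE^m,\qquad\norm\phi\,|x_1|\le CK,\qquad\norm{\dot{\tilde w}}\le C_1K,
\end{equation*}
with constants independent of $g$ and $\tau_2$. Choose $\tau_2=c_1/(2C_1)$. Since $E^m=o(L)$, both conditions then persist, with strict inequality, on the whole interval.

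Differentiating \eqref{eq:fb} gives $|\dot\phi_d|\le C(E+E^m)\le CL$. At both ends of the interval, $\phi=0$ and $|x_1|\le C\delta$. Finish the cycle with the rest of Step 3, prolonged by less than one period of $w_0$ so that the next cycle starts at the correct phase.

\emph{Step 8: iteration.} For large $L$, a cycle lasts at most $C_0\log L$ and ends in a $2L$-relaxed state. Throughout it, $\norm\phi\le L$, $x_1\ge-C$, and
\begin{equation}\label{eq:rates}
|\phi_j|+|\dot\phi_j|+|\phi_jx_1|\le CL,\qquad j\le d .
\end{equation}
Suppose that $x_0\ge L^\beta$ at its start. From $\dot x_0=a(x_1-x_0)$, we get $x_0\ge L^{\beta-aC_0}-C$ throughout the cycle. By \eqref{eq:z} and \eqref{eq:rates},
\begin{equation}\label{eq:zsmall}
|z_j|+|\dot z_j|\le CL^{1-k(\beta-aC_0)},
\end{equation}
and the exponent is negative by \eqref{eq:a}. At the end of the cycle, \eqref{eq:x1} and \eqref{eq:a} give
\begin{equation*}
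x_0\ge cL^{\kappa/(m+1)-aC_0}-C\ge(2L)^\beta .
\end{equation*}

Choose $L_0$ so that all the preceding estimates hold for $L\ge L_0$, with the right side of \eqref{eq:zsmall} below one. After Step 2, rest until the state is $L_0$-relaxed and the phase is correct. Choose $x_0(0)$ so large that $x_0\ge L_0^\beta$ and $|z_j|\le1$ up to that time. Then run the cycles with $L=2^iL_0$, $i=0,1,2,\dots$.

Each cycle lasts at least one time unit, so this defines a solution on $[0,\infty)$. By \eqref{eq:zsmall}, the reference is bounded and tends to zero, and hence $x_m(t)\to0$. Since $x_0(t)\to\infty$, the tracking error diverges.
\end{proof}

\begin{remark}
The saturation in \eqref{eq:reg} is never active. Taking $m=0$ and $k=2$ in case (I) therefore gives divergence on a fourth-order plant with the cubic regressor
\begin{equation*}
\phi(x)=(x_0^2z_1,\ x_0^2z_2)^\top,
\end{equation*}
for every nonconstant periodic $C^1$ variation of the first coefficient. The same uncertainty can be expanded in the complete cubic basis, with the additional true coefficients equal to zero. Corollary~\ref{co:poly} then gives boundedness whenever that basis is initially exciting. Thus discarding terms that are known to be absent can destroy global boundedness.
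\end{remark}

\begin{remark}
In Step 5, the estimator attributes the drift of one parameter, multiplied by a large regressor component, to another parameter whose component is small. That a matrix-weighted average can lie far from the averaged values is well known in statistics \cite{chamberlain}. Theorem~\ref{th:sharp} shows that feedback can repeat the effect at increasing scales, despite IE and $\sigma$-modification. With the projections in place, these plants have bounded solutions by \cite[Theorem 1]{goel}. So above the thresholds the projections cannot simply be deleted.
\end{remark}

\begin{remark}
Sharpness refers to the class of plants; a particular plant above a threshold may still have only bounded solutions. The construction uses auxiliary inputs, a slow reference-model pole, and an initial state that depends on $\delta$. We have not determined whether the thresholds remain sharp among single-input plants, or whether the smallness conditions at the critical orders are necessary.
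\end{remark}

\section{Conclusion}
This paper identifies the growth conditions under which dual adaptation remains globally bounded without projection, for bounded parameters with bounded rate and under IE. For a regressor of damping order $m$, the critical growth order is $m+1$. Complete polynomial bases of odd degree therefore require no prior parameter bounds. For a scalar regressor, the threshold depends on the two filter poles and disappears when $p_{ff}<2p_f$. Above either threshold, and for any scalar gains, there are multi-input plants on which an arbitrarily small periodic variation causes divergence for a suitable initial state and reference.

\begin{thebibliography}{99}

\bibitem{slotine}
J.-J.~E. Slotine and W.~Li, ``Composite adaptive control of robot manipulators,'' \emph{Automatica}, vol.~25, no.~4, pp.~509--519, 1989.

\bibitem{chowdhary}
G.~Chowdhary, T.~Yucelen, M.~M\"uhlegg, and E.~N. Johnson, ``Concurrent learning adaptive control of linear systems with exponentially convergent bounds,'' \emph{Int. J. Adaptive Control and Signal Processing}, vol.~27, no.~4, pp.~280--301, 2013.

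\bibitem{kreisselmeier}
G.~Kreisselmeier, ``Adaptive observers with exponential rate of convergence,'' \emph{IEEE Trans. Automatic Control}, vol.~22, no.~1, pp.~2--8, 1977.

\bibitem{roy1}
S.~B. Roy, S.~Bhasin, and I.~N. Kar, ``Combined MRAC for unknown MIMO LTI systems with parameter convergence,'' \emph{IEEE Trans. Automatic Control}, vol.~63, no.~1, pp.~283--290, 2018.

\bibitem{roy2}
S.~B. Roy, S.~Bhasin, and I.~N. Kar, ``A UGES switched MRAC architecture using initial excitation,'' \emph{IFAC World Congress}, vol.~50, no.~1, pp.~7044--7051, 2017.

\bibitem{ogri}
T.~E. Ogri, T.~Satharasi, M.~Qureshi, K.~Volle, and R.~Kamalapurkar, ``On sparsity and directional forgetting in adaptive control,'' arXiv:2609.23932, 2026.

\bibitem{johnson}
R.~S. Johnson, A.~Saoud, and R.~G. Sanfelice, ``Robust finite-time parameter estimation for nonlinear systems with linear parametric uncertainty,'' arXiv:2611.38237, 2026.

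\bibitem{gaudio}
J.~E. Gaudio, A.~M. Annaswamy, E.~Lavretsky, and M.~A. Bolender, ``Parameter estimation in adaptive control of time-varying systems under a range of excitation conditions,'' \emph{IEEE Trans. Automatic Control}, vol.~67, 2022.

\bibitem{patil}
O.~S. Patil, R.~Sun, S.~Bhasin, and W.~E. Dixon, ``Adaptive control of time-varying parameter systems with asymptotic tracking,'' \emph{IEEE Trans. Automatic Control}, vol.~67, 2022.

\bibitem{chen}
K.~Chen and A.~Astolfi, ``Adaptive control for systems with time-varying parameters,'' \emph{IEEE Trans. Automatic Control}, vol.~66, 2021.

\bibitem{dads}
I.~Karafyllis and M.~Krstic, ``Deadzone-adapted disturbance suppression control for global practical IOS and zero asymptotic gain to matched uncertainties,'' arXiv:2311.07938, 2023.

\bibitem{ioannou}
P.~A. Ioannou and J.~Sun, \emph{Robust Adaptive Control}. Prentice-Hall, 1996.

\bibitem{goel}
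R.~Goel and S.~Basu Roy, ``Composite adaptive control for time-varying systems with dual adaptation,'' arXiv:2206.01700, 2022.

\bibitem{pan}
Y.~Pan and H.~Yu, ``Composite learning robot control with guaranteed parameter convergence,'' \emph{Automatica}, vol.~89, pp.~398--406, 2018.

\bibitem{guo}
L.~Guo, ``On critical stability of discrete-time adaptive nonlinear control,'' \emph{IEEE Trans. Automatic Control}, vol.~42, no.~11, pp.~1488--1499, 1997.

\bibitem{liu}
Z.~Liu, ``Fundamental limits of adaptive stabilization with an unknown growth exponent,'' arXiv:2609.02740, 2026.

\bibitem{jiang}
Z.-P. Jiang, A.~R. Teel, and L.~Praly, ``Small-gain theorem for ISS systems and applications,'' \emph{Mathematics of Control, Signals and Systems}, vol.~7, pp.~95--120, 1994.

\bibitem{byrnes}
C.~I. Byrnes and J.~C. Willems, ``Adaptive stabilization of multivariable linear systems,'' in \emph{Proc. 23rd IEEE Conf. Decision and Control}, pp.~1574--1577, 1984.

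\bibitem{chamberlain}
G.~Chamberlain and E.~E. Leamer, ``Matrix weighted averages and posterior bounds,'' \emph{J. Royal Statistical Society, Series B}, vol.~38, no.~1, pp.~73--84, 1976.

\end{thebibliography}

\end{document}
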